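\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\grad}{grad}
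\DeclareMathOperator{\Hess}{Hess}
\allowdisplaybreaks

\title{Almost-Global Convergence of Retraction-Free EXTRA\\ on the Stiefel Manifold with Polynomial Landing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
The known convergence rates for decentralized optimization on the Stiefel manifold $\St(d,r)$ are local: the agents must start close to the manifold and close to one another. This includes the $\mathcal O(1/K)$ rate proved by Li and Hu for their retraction-free method RF-EXTRA. We remove both requirements without changing the method. On any prescribed bounded set of initializations, one choice of penalty $\beta$ and constant stepsize $\alpha$ gives the rate $\mathcal O(1/K)$ for stationarity, feasibility and consensus from almost every starting point. This holds on every connected network, for all $d\ge r$, and needs only locally Lipschitz gradients. The result is quantitative. The volume of the starting points that have not landed near the manifold after $k$ iterations decays like $\exp(-c(d-r+1)\alpha\beta k)$, and independently perturbed starting points land in polynomial expected time. The decay exponent is optimal up to the constant $c$, and the exceptional null set is never empty. For analytic objectives, all agents converge almost surely to one second-order stationary point, which for PCA is a global minimizer.
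\end{abstract}

\section{Introduction}

In decentralized optimization, agents that hold separate data minimize a common objective by exchanging messages with their neighbors. Principal component analysis (PCA) and subspace estimation add the constraint that the unknown lie on the Stiefel manifold $\St(d,r)=\{X\in\R^{d\times r}:X^\top X=I_r\}$. The resulting problem is
\[
\min_{X\in\St(d,r)} f(X):=\frac1n\sum_{i=1}^n f_i(X),
\]
where only agent $i$ can evaluate $f_i$.

The method RF-EXTRA of Li and Hu \cite{LH} solves this problem with matrix products and one message per iteration. Their Theorem~1 gives an $\mathcal O(1/K)$ rate under two hypotheses on the start. The initial average must satisfy $\|\bar X_0^\top\bar X_0-I_r\|_F\le1/6$, and the initial disagreement must be small. Both fail when many agents choose their matrices independently, because the average of independent uniformly distributed orthonormal matrices is close to zero.

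Dropping these hypotheses exposes the iteration to the infeasible critical points of the orthogonality penalty. They form one manifold for each rank $0,\dots,r-1$, and a trajectory may visit these manifolds in turn. The usual saddle-avoidance theory does not cover this situation. The RF-EXTRA direction is not a gradient, it need not be differentiable, and the auxiliary variable is not initialized at random. Moreover, even gradient descent can need exponential time to pass a chain of saddles \cite{Du}. We therefore ask:
\begin{center}
\emph{Does RF-EXTRA keep its rate from an infeasible, uncoordinated start,\\ and does it reach the manifold in polynomial time?}
\end{center}

\subsection{Related Work}

\subsubsection{Decentralized methods without constraints}

EXTRA \cite{EXTRA} converges exactly with a constant stepsize. Alghunaim and Yuan \cite{AY} analyze it for nonconvex objectives by treating each eigenvalue of the mixing matrix separately, a device we also use. Following the centralized result of \cite{Lee}, almost-sure avoidance of strict saddles was shown for gradient tracking in \cite{DSK} and for EXTRA in \cite{QP}. These avoidance results concern gradients of twice differentiable functions and give no escape time.

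\subsubsection{Consensus and optimization on the Stiefel manifold}

Rates are known for the feasible methods DRGTA \cite{DRGTA}, DPRGT \cite{DH} and REXTRA \cite{REXTRA}. They are also known for the retraction-free methods DESTINY \cite{WL}, DRFGT \cite{DRFGT}, RF-EXTRA \cite{LH} and, most recently, PLADOS \cite{PLADOS}. All of these analyses start in a neighborhood of the feasible consensus set.

Almost-global results exist for pure consensus, where $f_i=0$. Riemannian consensus synchronizes almost surely when $r\le\frac23d-1$ \cite{MTG,CGHS}, but can fail with positive probability when $r\ge d-1$ \cite{Mark}. Sarlette and Sepulchre \cite{SS} avoid such obstructions with auxiliary variables in the ambient space. We know of no earlier almost-global rate for a decentralized Stiefel method with general objectives.

\subsubsection{Infeasible methods far from the manifold}

The centralized landing flow reaches the manifold from every full-rank matrix \cite{AP,GVAA}, while its discretizations are analyzed in a safe region around the manifold \cite{AVGA,ZDGY}. The closest result on the rank-deficient region is that of Xiao and Liu \cite{XL}. For twice differentiable objectives, they show that the infeasible stationary points of their exact penalty are strict saddles. Our proof exploits the same instability, for a non-gradient iteration on a network, and bounds the total time spent in that region.

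\subsection{Contribution}

\begin{itemize}
\item \textbf{An almost-global rate.} Theorem~\ref{thm:main} extends the $\mathcal O(1/K)$ rate of \cite[Theorem~1]{LH} to almost every initialization in an arbitrary bounded set. It also covers every initialization with $\smin(\bar X_0)\ge1/2$, hence all those allowed in \cite{LH}. The penalty is linear in the smoothness constant, and the stepsize is linear in the spectral gap.

\item \textbf{A polynomial landing time.} Let $T$ be the time from which the average stays near the manifold. For every initial disagreement of norm at most $D$, we prove
\[
\vol\{\bar X_0:T>k\}\le\exp\bigl(Cdr\,(r+\log(2+D))-c\,(d-r+1)\,\alpha\beta k\bigr).
\]
This gives polynomial complexity from arbitrary matrices with small independent perturbations (Corollary~\ref{cor:random}). The decay exponent is optimal up to $c$, and ``almost every'' cannot be replaced by ``every'' (Proposition~\ref{prop:sharp}).

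\item \textbf{The limit point.} For analytic objectives, the whole sequence converges almost surely to a second-order stationary point (Theorem~\ref{thm:second}).
\end{itemize}

Invariant cones and volume estimates along unstable directions are classical in hyperbolic dynamics \cite{BR,KH}. Here the number of unstable directions drops along a trajectory, and there is no spectral gap while it drops. The main new step, Lemma~\ref{lem:patch}, handles this by slicing, and it tolerates perturbations of a size independent of $d$ and $r$.

\subsection{Organization}

Section~\ref{sec:method} recalls the method. Section~\ref{sec:theory} contains the analysis and the two theorems. Section~\ref{sec:examples} treats random initialization, sharpness and PCA, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Distances, Lipschitz constants and norms of linear operators refer to the Frobenius norm. We write $\partial F$ for the Jacobian of $F$, $\vol$ for Lebesgue measure on $\R^{d\times r}$, $\St=\St(d,r)$, and $\sym(A)=(A+A^\top)/2$. Put
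\[
Q(X):=X^\top X-I_r,\qquad \B_t:=\{X:\|X\|_2\le t\},\qquad \mathcal R:=\{X:\|Q(X)\|\le1/6\}.
\]
Bold letters denote stacks of $n$ blocks in $\R^{d\times r}$, and a bar denotes the mean of the blocks. With $J:=\frac1n\mathbf 1\mathbf 1^\top\otimes I_d$, the disagreement is $\tX_k:=(I-J)\bX_k$. The mixing matrix is $W$, and $\bW:=W\otimes I_d$.

\section{The RF-EXTRA Method from an Arbitrary Initialization}
\label{sec:method}

Let $b(X):=\frac14\|Q(X)\|^2$, so that $\nabla b(X)=XQ(X)$. The local directions of \cite{LH} are
\[
G_i(X):=\nabla f_i(XX^\top X)\frac{3I_r-X^\top X}{2}-X\sym\bigl(X^\top\nabla f_i(XX^\top X)\bigr),\qquad H_i:=G_i+\beta\nabla b.
\]
Their means are denoted $G$ and $H$. On $\St$, both equal the Riemannian gradient $\grad f$. Let $\bH_k$ be the stack of the matrices $H_i(X_{i,k})$, and fix $\theta\in(0,\frac12]$. RF-EXTRA sets $\mathbf s_0=-\alpha\bH_0$ and iterates
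\[
\bX_{k+1}=\bW\bX_k+\mathbf s_k,\qquad
\mathbf s_{k+1}=\mathbf s_k-\theta(I-\bW)\bX_k-\alpha(\bH_{k+1}-\bH_k).
\]
In the variable $\by_k:=\mathbf s_k+\alpha\bH_k$, this becomes
\begin{equation}\label{eq:alg}
\bX_{k+1}=\bW\bX_k+\by_k-\alpha\bH_k,\qquad \by_{k+1}=\by_k-\theta(I-\bW)\bX_k,\qquad \by_0=0.
\end{equation}
Thus $J\by_k=0$ and $\bar X_{k+1}=\bar X_k-\alpha\bar H_k$. With $\tau:=\alpha\beta$, we read the last identity as a perturbed gradient step on the penalty:
\begin{equation}\label{eq:avg}
\bar X_{k+1}=\Psi(\bar X_k)+\tau E_k,\qquad \Psi(X):=X-\tau\nabla b(X),\qquad E_k:=\nabla b(\bar X_k)-\bar H_k/\beta.
\end{equation}
The map $\Psi$ keeps the singular vectors and applies $\psi(x):=x+\tau x(1-x^2)$ to the singular values.

Near the manifold we use the merit function $h(X):=\frac32f(X)-\frac12f(XX^\top X)+\beta b(X)$ of \cite{WL,LH}. Differentiation gives
\begin{equation}\label{eq:gradh}
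\nabla h(X)-H(X)=\tfrac32\bigl(\nabla f(X)-\nabla f(XX^\top X)\bigr).
\end{equation}
The right side need not vanish at an infeasible zero of $H$. Far from the manifold we therefore work with \eqref{eq:avg} instead of $h$.

\section{Convergence Analysis}
\label{sec:theory}

We first show that $E_k$ becomes a small Lipschitz function of $\bar X_k$. We then bound the volume of the trajectories of \eqref{eq:avg} that stay nearly rank deficient. A descent argument after landing completes the proof of the rate.

\subsection{Standing assumptions}

\begin{assumption}[Objectives]\label{ass:f}
Each $f_i:\R^{d\times r}\to\R$ has a locally Lipschitz gradient.
\end{assumption}

\begin{assumption}[Network]\label{ass:W}
$W$ is a symmetric doubly stochastic mixing matrix of a connected graph on $n\ge2$ nodes, with $\sigma_2(W)<1$. We put $\gamma:=\min\{1,1-\lambda_2(W)\}>0$.
\end{assumption}

Fix arbitrary $R\ge2$ and $D\ge0$. An initialization is \emph{admissible} if
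\[
Z:=\bar X_0\in\B_R,\qquad \|\tX_0\|\le D.
\]
Every bounded set of initializations is admissible for some $R$ and $D$. For example, $R=2$ and $D=\sqrt{nr}$ cover all of $\St^n$.

Throughout, $c$ and $C$ denote positive constants that depend only on $R$ and $\theta$ and may change from line to line. Let $\ell>0$ bound both the norm and the Lipschitz constant of every $\nabla f_i$ on $\B_{(R+2)^3}$. On $\B_{R+2}$, the maps $G_i$ are then bounded by $C\ell$ and are $C\ell$-Lipschitz, while $\nabla b$ and $\nabla^2b$ are $C$-Lipschitz.

Let $C_\theta$ be the constant of Lemma~\ref{lem:norm} below, and let $\Lambda\ge\beta$ be a common Lipschitz constant of the $H_i$ on
\[
\mathcal U:=\{X:\dist(X,\B_{R+1})\le1+C_\theta D\}.
\]
Our parameter conditions are
\begin{equation}\label{eq:param}
\beta\ge\frac{\ell}{\eps},\qquad 0<\alpha\le\frac{\eps\gamma}{(1+D/\sqrt n)\Lambda+\sqrt n\,\ell}.
\end{equation}
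One can take $\Lambda=C\beta$ if $D=0$, and $\Lambda=C\beta(1+D)^4$ if the gradients are globally $\ell$-Lipschitz.

The number $\eps>0$ is chosen last and depends only on $R$ and $\theta$. In the proofs, $c$ and $C$ do not depend on $\eps$, and we decrease $\eps$ finitely many times without comment. All lemmas assume Assumptions~\ref{ass:f}--\ref{ass:W}, condition \eqref{eq:param} and admissible initializations. We repeatedly use
\[
\tau\le\alpha\Lambda\le\eps\gamma,\qquad \alpha\ell\le\eps\tau,\qquad \alpha\sqrt n\,\ell\le\eps\gamma,\qquad \alpha\Lambda D/\sqrt n\le\eps\gamma.
\]
Since $\tau\le\eps$, the function $\psi$ is an increasing concave map of $[0,R+1]$ into itself.

\subsection{The joint error in a uniformly equivalent norm}

On $\ker J$, let $S:=(\theta(I-\bW))^{1/2}$. Then $\|S\|\le1$ and $\|S^{-1}\|\le(\theta\gamma)^{-1/2}$. By \eqref{eq:alg}, the joint error $\bp_k:=(\tX_k,S^{-1}\by_k)$ satisfies
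\begin{equation}\label{eq:p}
\bp_{k+1}=P\bp_k-\alpha\bigl((I-J)\bH_k,\,0\bigr),\qquad P:=\begin{bmatrix}\bW&S\\-S&I\end{bmatrix}.
\end{equation}
As in \cite{LH}, we pass to a norm in which $P$ contracts. The scaling by $S^{-1}$ makes the equivalence constants independent of the network.

\begin{lemma}[Contraction]\label{lem:norm}
There are $\kappa\in(0,\frac18]$ and $C_\theta\ge1$, depending only on $\theta$, and a norm $\|\cdot\|_*$ on $(\ker J)^2$ and on its complexification, such that
\[
\|\bp\|\le\|\bp\|_*\le C_\theta\|\bp\|,\qquad \|P\bp\|_*\le(1-2\kappa\gamma)\|\bp\|_*.
\]
\end{lemma}

\begin{proof}
An orthonormal eigenbasis of $I-W$ splits $P$ into the blocks
\[
P_\mu=\begin{bmatrix}1-\mu&\sqrt{\theta\mu}\\-\sqrt{\theta\mu}&1\end{bmatrix},\qquad \mu\in[\gamma,2].
\]
For $z=(x,v)$, the quadratic form $\det[P_\mu z,z]/\sqrt{\theta\mu}=x^2-\sqrt{\mu/\theta}\,xv+v^2$ is multiplied by $\det P_\mu=1-(1-\theta)\mu$ under $P_\mu$. If $\mu\le\theta$, this form lies between $\frac12\|z\|^2$ and $\frac32\|z\|^2$. Hence $\|P_\mu^j\|\le\sqrt3(1-\gamma/4)^j$ in that case.

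If $\mu\in[\theta,2]$, the characteristic polynomial equals $\theta\mu>0$ at $1$ and $4-(2-\theta)\mu>0$ at $-1$, and $|\det P_\mu|<1$. Both roots therefore lie in the open unit disc. Compactness of $[\theta,2]$ gives $\|P_\mu^j\|\le C(1-c)^j$, with constants depending only on $\theta$.

So $\|P^j\|\le C_\theta(1-2\kappa\gamma)^j$, and we take $\|\bp\|_*:=\sup_{j\ge0}(1-2\kappa\gamma)^{-j}\|P^j\bp\|$.
\end{proof}

\subsection{Boundedness and reduction to the averaged iterate}

Put $q:=1-\kappa\gamma$, and let $k_0$ be the least $k\ge0$ with $q^kD\le\eps$. Then $k_0\le1+(\kappa\gamma)^{-1}\log((2+D)/\eps)$. For small $\eps$ this gives
\begin{equation}\label{eq:k0}
4\tau k_0\le4\alpha\Lambda k_0\le\log(2+D).
\end{equation}
Let $\bg_k$ be the stack of the matrices $G_i(\bar X_k)-G(\bar X_k)$. Since all agents use the same penalty,
\begin{equation}\label{eq:split}
(I-J)\bH_k-\bg_k=(I-J)\bigl[H_i(X_{i,k})-H_i(\bar X_k)\bigr]_{i=1}^n.
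\end{equation}

\begin{lemma}[Boundedness]\label{lem:bounded}
\begin{enumerate}
\item[(a)] For all $k$, we have $\bar X_k\in\B_{R+1}$, $X_{i,k}\in\mathcal U$, $\|\tX_k\|\le C_\theta D+1$ and $\|\bar X_{k+1}-\bar X_k\|_2\le C\eps$.
\item[(b)] For $k\ge k_0$, we have $\|\bp_k\|_*\le C\eps$, $X_{i,k}\in\B_{R+2}$ and $\|E_k\|\le C\eps$.
\item[(c)] If $\smin(Z)\ge\frac12$, then $\smin(\bar X_k)\ge\frac14$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_k:=C_\theta\alpha\Lambda q^kD/\sqrt n$ and $t_k:=\sum_{j<k}a_j\le C_\theta\eps/\kappa\le\frac14$. We prove by induction that
\begin{equation}\label{eq:induct}
\|\bar X_k\|_2\le R+t_k,\qquad \|\bp_k\|_*\le C_\theta q^kD+C\alpha\sqrt n\,\ell/\gamma.
\end{equation}
Both bounds hold at $k=0$. Assume them at $k$. The last term is at most $C\eps\le1$, so $X_{i,k}\in\mathcal U$. By \eqref{eq:p} and \eqref{eq:split},
\[
\|\bp_{k+1}\|_*\le(1-2\kappa\gamma+C_\theta\alpha\Lambda)\|\bp_k\|_*+C_\theta\alpha\|\bg_k\|\le q\|\bp_k\|_*+C'\alpha\sqrt n\,\ell,
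\]
where $C'$ comes only from $C_\theta$ and the bound on the $G_i$. This propagates the second inequality in \eqref{eq:induct}, with $C=C'/\kappa$. Next,
\[
\tau\|E_k\|\le\alpha\|G(\bar X_k)\|+\alpha\Lambda\|\tX_k\|/\sqrt n\le C\eps\tau+a_k.
\]
Since $\psi(x)\le x-6\tau$ for $x\ge2$, equation \eqref{eq:avg} gives $\|\bar X_{k+1}\|_2\le\psi(R+t_k)+C\eps\tau+a_k\le R+t_{k+1}$. It also gives $\|\bar X_{k+1}-\bar X_k\|_2\le C\tau+a_k\le C\eps$. This proves (a).

For $k\ge k_0$, \eqref{eq:induct} yields $\|\bp_k\|_*\le C\eps$. Hence $X_{i,k}\in\B_{R+2}$, where $H_i$ is $C\beta$-Lipschitz, and $\|E_k\|\le C\ell/\beta+C\|\tX_k\|\le C\eps$. This proves (b).

For (c), note that $\psi(x)\ge x+\tau/5$ on $[\frac14,\frac12]$. Weyl's inequality and induction give $\smin(\bar X_k)\ge\frac12-t_k$.
\end{proof}

\begin{lemma}[Two runs with the same initial disagreement]\label{lem:two}
Consider two runs with the same $\tX_0$, and let $\Delta$ denote the difference between them. Then, for all $k$,
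\begin{equation}\label{eq:cone}
\|\Delta\bp_k\|_*\le C\eps\sqrt n\,\|\Delta\bar X_k\|,\qquad
\|\Delta\bar X_{k+1}-\Delta\bar X_k\|\le2\alpha\Lambda\|\Delta\bar X_k\|.
\end{equation}
Moreover, $\|\Delta Z\|\le(2+D)\|\Delta\bar X_{k_0}\|$, and $\|\Delta E_k\|\le C\eps\|\Delta\bar X_k\|$ for $k\ge k_0$.
\end{lemma}

\begin{proof}
Let $\eta:=2C_\theta\eps/\kappa\le1$. Suppose that $\|\Delta\bp_k\|_*\le\eta\sqrt n\|\Delta\bar X_k\|$, which is true at $k=0$ because $\Delta\bp_0=0$. Then $\|\Delta\bH_k\|\le\Lambda\|\Delta\bX_k\|\le2\Lambda\sqrt n\|\Delta\bar X_k\|$, which gives the second inequality in \eqref{eq:cone}. By \eqref{eq:p},
\[
\|\Delta\bp_{k+1}\|_*\le\bigl((1-2\kappa\gamma)\eta+2C_\theta\alpha\Lambda\bigr)\sqrt n\|\Delta\bar X_k\|
\le q\eta\sqrt n\|\Delta\bar X_k\|\le\eta\sqrt n\|\Delta\bar X_{k+1}\|,
\]
where the last step uses $q\le1-2\alpha\Lambda$. This proves \eqref{eq:cone}. The bound on $\Delta Z$ follows from $(1-2\alpha\Lambda)^{-k_0}\le e^{4\alpha\Lambda k_0}$ and \eqref{eq:k0}.

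For $k\ge k_0$, let $U_i:=X_{i,k}-\bar X_k$, so that $\|U_i\|\le C\eps$, and write
\[
-E_k=\frac1{n\beta}\sum_iG_i(X_{i,k})+\frac1n\sum_i\bigl(\nabla b(\bar X_k+U_i)-\nabla b(\bar X_k)\bigr).
\]
The first term changes by at most $C(\ell/\beta)\|\Delta\bar X_k\|$ between the runs. On $\B_{R+1}\times\{\|U\|\le C\eps\}$, the map $(X,U)\mapsto\nabla b(X+U)-\nabla b(X)$ is $C\eps$-Lipschitz in $X$ and $C$-Lipschitz in $U$. So the second term changes by at most $C\eps\|\Delta\bar X_k\|+C\|\Delta\tX_k\|/\sqrt n\le C\eps\|\Delta\bar X_k\|$.
\end{proof}

We define the \emph{landing time} and a singular-value threshold by
\[
T:=\min\{k\ge k_0:\bar X_j\in\mathcal R\text{ for all }j\ge k\},\qquad \sigma_*:=\tfrac1{48},
\]
with $T=\infty$ if no such $k$ exists.

\begin{lemma}[Capture]\label{lem:capture}
Suppose that $\smin(\bar X_{k_1})\ge\sigma_*$ for some $k_1\ge k_0$. Then, for all $k\ge k_1$,
\[
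\smin(\bar X_k)\ge\sigma_*,\qquad \dist(\bar X_k,\St)\le(1-\tau\sigma_*)^{k-k_1}\dist(\bar X_{k_1},\St)+C\eps.
\]
In particular, $T\le k_1+C\log(2r)/\tau$.
\end{lemma}

\begin{proof}
The first bound persists because $\psi(\sigma_*)-C\eps\tau\ge\sigma_*$. We have $\dist(X,\St)^2=\sum_j(\sigma_j(X)-1)^2$ and $\psi(x)-1=(x-1)(1-\tau x(1+x))$. Hence
\[
\dist(\bar X_{k+1},\St)\le(1-\tau\sigma_*)\dist(\bar X_k,\St)+C\eps\tau,
\]
which gives the second bound. Finally, on $\B_{R+1}$ we have $\dist(X,\St)\le R\sqrt r$ and $\|Q(X)\|\le(R+2)\dist(X,\St)$.
\end{proof}

\subsection{Escape from the rank-deficient region}

In this subsection $\tX_0$ is fixed and $Z$ ranges over $\B_R$. We group the iterations into blocks. Let $\lambda_0:=768(R+1)$, and let $N$ be the least integer with $\lambda:=(1+\tau)^N\ge\lambda_0$. Then $\lambda\le2\lambda_0$ and $1\le\tau N\le C$. Let $\Phi$ and $\varphi$ be the $N$-fold iterates of $\Psi$ and $\psi$, and put
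\[
Y_m(Z):=\bar X_{k_0+mN},\qquad \mathcal K_m:=Y_m(\B_R)\subset\B_{R+1}.
\]
By \eqref{eq:cone}, each $Y_m$ is bi-Lipschitz. So $Y_{m+1}=F_m(Y_m)$ for a homeomorphism $F_m:\mathcal K_m\to\mathcal K_{m+1}$.

\begin{lemma}[Block maps]\label{lem:block}
\begin{enumerate}
\item[(a)] $\partial\Phi$ is $C$-Lipschitz on $\B_{R+1}$. On $\mathcal K_m$, the map $F_m-\Phi$ is bounded by $C\eps$ and is $C\eps$-Lipschitz.
\item[(b)] Let $\delta\in(0,1)$, and let $\eps$ be sufficiently small in terms of $\delta$, $R$ and $\theta$. Then every run has at most $Cr/\delta^2$ indices $m$ with $\|\nabla b(Y_m)\|>\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the convex set $\B_{R+1}$, $\Psi$ is $(1+C\tau)$-Lipschitz and $\partial\Psi$ is $C\tau$-Lipschitz. Since $\tau N\le C$, the chain rule gives the first claim. By \eqref{eq:avg} and Lemma~\ref{lem:bounded}(b), during one block a run stays within $C\eps$ of the $\Psi$-orbit with the same starting point.

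Let $U_j$ be the difference of two runs after $j$ steps of the block, and $U_j^0$ the difference of the corresponding $\Psi$-orbits. Lemma~\ref{lem:two} gives $\|U_j\|\le(1+C\tau)^j\|U_0\|\le C\|U_0\|$. The means of $\partial\Psi$ over the two connecting segments differ by at most $C\tau\eps$. Using Lemma~\ref{lem:two} again,
\[
\|U_{j+1}-U_{j+1}^0\|\le(1+C\tau)\|U_j-U_j^0\|+C\tau\eps\|U_0\|.
\]
Thus $\|U_N-U_N^0\|\le C\eps\|U_0\|$.

(b) For $k\ge k_0$, smoothness of $b$ and \eqref{eq:avg} give
\[
b(\bar X_{k+1})\le b(\bar X_k)-\tfrac\tau2\|\nabla b(\bar X_k)\|^2+C\tau\eps^2,\qquad
\|\nabla b(\bar X_{k+1})\|\ge(1-C\tau)\|\nabla b(\bar X_k)\|-C\tau\eps.
\]
The second inequality shows that $\|\nabla b(Y_m)\|\le C(\|\nabla b(\bar X_k)\|+\eps)$ throughout block $m$. Summing the first over the block yields
\begin{equation}\label{eq:bdrop}
b(Y_{m+1})\le b(Y_m)-c\|\nabla b(Y_m)\|^2+C\eps^2.
\end{equation}
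We must prevent the errors $C\eps^2$ from accumulating. In terms of singular values, $b=\frac14\sum_j(1-\sigma_j^2)^2$ and $\|\nabla b\|^2=\sum_j\sigma_j^2(1-\sigma_j^2)^2$. Treating $\sigma_j\le\frac12$ and $\sigma_j>\frac12$ separately gives
\[
\dist\bigl(b(X),\tfrac14\mathbb Z\bigr)\le\|\nabla b(X)\|^2.
\]
If $b(Y_{m+1})>b(Y_m)$, then \eqref{eq:bdrop} forces $\|\nabla b(Y_m)\|^2\le C\eps^2$. For a suitable constant $C'$, the interval $[b(Y_m),b(Y_{m+1})]$ then lies in $\mathcal I:=\{t:\dist(t,\frac14\mathbb Z)\le C'\eps^2\}$.

Let $\chi_m$ be the length of $[0,b(Y_m)]\setminus\mathcal I$. We have shown that $\chi_m$ is nonincreasing, and $\chi_0\le Cr$. If $\|\nabla b(Y_m)\|>\delta$, then $b$ drops by at least $c\delta^2/2$, where we may assume $c\le\frac12$. An interval of that length meets $\mathcal I$ in measure at most $2C'\eps^2$, so $\chi_m-\chi_{m+1}\ge c\delta^2/4$. This proves (b).
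\end{proof}

We next identify the directions that $\Phi$ expands. For $Y\in\R^{d\times r}$, let $\Pi_Y^{\rm l}$ and $\Pi_Y^{\rm r}$ be the spectral projectors of $YY^\top$ and $Y^\top Y$ for the interval $[0,\sigma_*^2]$. Define an orthogonal projector on $\R^{d\times r}$ by $\Pi_YU:=\Pi_Y^{\rm l}U\Pi_Y^{\rm r}$. If $Y$ has $j$ singular values above $\sigma_*$, then $\Pi_Y$ has rank $(d-j)(r-j)$. Hence
\begin{equation}\label{eq:rank}
\smin(Y)\le\sigma_*\quad\Longrightarrow\quad \operatorname{rank}\Pi_Y\ge d-r+1.
\end{equation}

\begin{lemma}[Expanding directions]\label{lem:spectral}
For $Y\in\B_{R+1}$, the operator $L_Y:=\partial\Phi(Y)/\lambda$ commutes with $\Pi_Y$ and satisfies
\[
\|L_Y\|\le1,\qquad \|L_Y(I-\Pi_Y)\|\le\tfrac18.
\]
If $\|Y'-\Phi(Y)\|\le\sigma_*$, then also $\|(I-L_Y)\Pi_{Y'}\|\le\frac18$.
\end{lemma}

\begin{proof}
Write $\widehat U:=\bigl[\begin{smallmatrix}0&U\\U^\top&0\end{smallmatrix}\bigr]$, so that $\|\widehat U\|=\sqrt2\|U\|$. Since $\varphi$ is an odd polynomial, $\widehat{\Phi(Y)}=\varphi(\widehat Y)$. Work in an orthonormal eigenbasis of $\widehat Y$, with eigenvalues $x_i$. By the Daleckii--Krein formula \cite[Section~V.3]{Bhatia}, $\partial\Phi(Y)$ multiplies the entry $\widehat U_{ij}$ by the divided difference $\varphi[x_i,x_j]$. The projector $\Pi_Y$ keeps exactly the entries with $|x_i|,|x_j|\le\sigma_*$. So the two operators commute, and $0\le\varphi'\le\lambda$ gives $\|L_Y\|\le1$.

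The function $\varphi$ is odd, and it is increasing and concave on $[0,R+1]$. For $|y|\le x$ and $x>0$ this gives $\varphi[x,y]\le2\varphi(x)/x$. By oddness, the entries removed by $\Pi_Y$ are therefore multiplied by at most $2(R+1)/\sigma_*=\lambda_0/8$. This proves the second bound.

For the third bound, we claim that $1-\varphi'(x)/\lambda\le2|\varphi(x)|$. This is clear if $|\varphi(x)|\ge\frac12$. Otherwise take $x\ge0$, and let $z_j$ be the $j$th iterate of $x$ under $\psi$. Then $z_j\le\frac12$ for $j\le N$, so $z_{j+1}^2-z_j^2\ge\frac32\tau z_j^2$. Hence
\[
\frac{\varphi'(x)}\lambda=\prod_{j<N}\Bigl(1-\frac{3\tau z_j^2}{1+\tau}\Bigr)\ge1-3\tau\sum_{j<N}z_j^2\ge1-2\varphi(x)^2,
\]
which proves the claim. The mean value theorem and monotonicity of $\varphi$ now give $(1-\varphi[x,y]/\lambda)^2\le4\varphi(x)^2+4\varphi(y)^2$. Summing over the entries,
\[
2\|(I-L_Y)U\|^2\le8\|\varphi(\widehat Y)\widehat U\|^2.
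\]
If $U\in\ran\Pi_{Y'}$, then $\|\widehat{Y'}\widehat U\|\le\sigma_*\|\widehat U\|$, and so $\|\varphi(\widehat Y)\widehat U\|\le2\sigma_*\|\widehat U\|$. Thus $\|(I-L_Y)U\|\le\sqrt{32}\,\sigma_*\|U\|\le\|U\|/8$.
\end{proof}

Let $\rho\in(0,\frac12]$ be a small constant depending only on $R$ and $\theta$, fixed in the next proof, and put $\delta:=\rho/(12\lambda_0)$. A \emph{patch} with center $Y\in\B_{R+1}$ is a Borel set $\Gamma\subset\B_{R+1}$ such that
\[
\|X-Y\|\le\rho,\qquad \|(I-\Pi_Y)(X-X')\|\le\|\Pi_Y(X-X')\|\qquad\text{for all }X,X'\in\Gamma.
\]
Its \emph{size} $|\Gamma|_Y$ is the Lebesgue measure of $\Pi_Y\Gamma$ in $\ran\Pi_Y$. A Euclidean ball of radius at most $\frac12$ has volume at most $1$ in every dimension, so $|\Gamma|_Y\le1$.

\begin{lemma}[One-block expansion of patches]\label{lem:patch}
\begin{enumerate}
\item[(a)] The points of a patch at which $\|\nabla b\|\le\delta$ form a set of diameter at most $4\delta$.
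\item[(b)] Let $\Gamma\subset\mathcal K_m$ be a patch with center $Y$ and diameter at most $4\delta$. Let $Y'\in F_m(\Gamma)$ satisfy $\smin(Y')\le\sigma_*$. Then
\[
|\Gamma|_Y\le(2/\lambda_0)^{d-r+1}\sup\bigl\{|\Gamma'|_{Y'}:\Gamma'\subset F_m(\Gamma)\text{ is a patch with center }Y'\bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X,X'$ be two such points, let $Y$ be the center, and put $U:=X-X'$. Up to an error of norm at most $C\rho\|U\|$, the difference $\nabla b(X)-\nabla b(X')$ equals
\[
\nabla^2b(Y)U=-U+\bigl(UY^\top Y+YU^\top Y+YY^\top U\bigr).
\]
The image of the bracket under $\Pi_Y$ has norm at most $3\sigma_*^2\|U\|$. Hence
\[
\|U\|/\sqrt2\le\|\Pi_YU\|\le2\delta+(3\sigma_*^2+C\rho)\|U\|.
\]
Choosing $\rho$ with $3\sigma_*^2+C\rho\le\frac15$ gives $\|U\|\le4\delta$.

(b) Abbreviate $F=F_m$, $L=L_Y$, $\Pi=\Pi_Y$ and $\Pi'=\Pi_{Y'}$. For small $\rho$ we have $\|Y'-\Phi(Y)\|\le\lambda\rho+C\eps\le\sigma_*$, so all of Lemma~\ref{lem:spectral} applies. For $w\in\ran\Pi'$,
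\[
\|(I-\Pi)w\|\le\|(I-\Pi)Lw\|+\|(I-L)w\|\le\|w\|/4.
\]
Thus $\Pi$ is injective on $\ran\Pi'$, and $\mathbb V:=\Pi(\ran\Pi')$ has the same dimension as $\ran\Pi'$. Partition $\Gamma$ into slices according to the component of $\Pi X$ orthogonal to $\mathbb V$.

Let $X,X'$ lie in one slice, and put $U:=X-X'$. Then $\Pi U=\Pi w$ for some $w\in\ran\Pi'$. The patch condition gives $\|U\|\le2\|w\|$. It also gives $\|U-w\|\le2\|w\|$, since $U-w=(I-\Pi)(U-w)$. Therefore
\[
\|LU-w\|\le\|L(I-\Pi)(U-w)\|+\|(I-L)w\|\le\tfrac38\|w\|.
\]
Put $U':=F(X)-F(X')$. By Lemma~\ref{lem:block}(a), $\|U'-\lambda LU\|\le C(\rho+\eps)\|U\|\le\lambda\|w\|/8$ for small $\rho$ and $\eps$. So $\|U'-\lambda w\|\le\lambda\|w\|/2$. Since $\Pi'w=w$, we obtain
\begin{equation}\label{eq:expand}
\|(I-\Pi')U'\|\le\tfrac\lambda2\|w\|\le\|\Pi'U'\|,\qquad \|\Pi U\|\le\|w\|\le\tfrac2\lambda\|\Pi'U'\|.
\end{equation}
The set $F(\Gamma)$ contains $Y'$ and has diameter at most $4\delta(\lambda+C\eps)\le\rho$. By the first part of \eqref{eq:expand}, the image $\Gamma'$ of each slice is therefore a patch with center $Y'$.

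By the second part, the projection of the slice under $\Pi$ is a $(2/\lambda)$-Lipschitz image of $\Pi'\Gamma'$. Its measure in the corresponding translate of $\mathbb V$ is thus at most $(2/\lambda)^{\dim\mathbb V}|\Gamma'|_{Y'}$. The components that label the slices lie in a ball of radius $\rho\le\frac12$. Fubini's theorem and \eqref{eq:rank} finish the proof.
\end{proof}

\begin{lemma}[Volume of the trapped initial points]\label{lem:volume}
For an integer $M\ge0$, let $\mathcal S_M$ be the set of $Z\in\B_R$ such that $\smin(Y_m(Z))\le\sigma_*$ for $0\le m\le M$. Then
\begin{equation}\label{eq:SM}
\vol(\mathcal S_M)\le\exp\bigl(Cdr\,(r+\log(2+D))-(d-r+1)M\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Call an index $m$ \emph{active} for $Z$ if $\|\nabla b(Y_m(Z))\|>\delta$. Let $\Omega(m,j)$ consist of the points $Y_m(Z)$ with $Z\in\mathcal S_M$ for which at most $j$ of the indices $m,\dots,M-1$ are active. This is a Borel set. Let $v(m,j)$ be the supremum of the sizes of the patches contained in it. Then $v(M,j)\le1$ and $v(m,-1)=0$.

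Take a patch in $\Omega(m,j)$ with $m<M$. Its inactive part has diameter at most $4\delta$ by Lemma~\ref{lem:patch}(a), and $F_m$ maps it into $\Omega(m+1,j)$. Its active part lies in a ball of radius $\rho$. It therefore splits into at most $N_*:=(1+\rho/\delta)^{dr}\le e^{Cdr}$ Borel sets of diameter at most $4\delta$, and $F_m$ maps each of them into $\Omega(m+1,j-1)$. Applying Lemma~\ref{lem:patch}(b) to every nonempty piece gives
\[
v(m,j)\le(2/\lambda_0)^{d-r+1}\bigl(v(m+1,j)+N_*\,v(m+1,j-1)\bigr).
\]
Since $4/\lambda_0\le e^{-1}$, backward induction yields $v(m,j)\le N_*^{\,j}e^{-(d-r+1)(M-m)}$.

By Lemma~\ref{lem:block}(b), $Y_0(\mathcal S_M)=\Omega(0,j_*)$ for some $j_*\le Cr$. Cover this set by $(C\sqrt r)^{dr}$ balls of radius $\rho$ centered at points of the set. Inside the ball with center $Y$, its intersection with any translate of $\ran\Pi_Y$ is a patch. Fubini's theorem gives
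\[
\vol\bigl(Y_0(\mathcal S_M)\bigr)\le(C\sqrt r)^{dr}v(0,j_*)\le\exp\bigl(Cdr^2-(d-r+1)M\bigr).
\]
Finally, the inverse of $Y_0$ is $(2+D)$-Lipschitz by Lemma~\ref{lem:two}.
\end{proof}

\subsection{Almost-global \texorpdfstring{$\mathcal O(1/K)$}{O(1/K)} convergence rate}

We measure stationarity, feasibility and consensus together by
\[
\mathcal E_k:=\|G(\bar X_k)\|^2+\beta^2\|Q(\bar X_k)\|^2+\frac{\beta^2}n\|\tX_k\|^2.
\]
Note that $\|H(\bar X_k)\|^2\le C\mathcal E_k$. To exploit the EXTRA correction, we center the dual variable and set
\[
\bp_k^\circ:=\bigl(\tX_k,\,S^{-1}(\by_k-\alpha\bg_k)\bigr),\qquad w_k:=\|\bp_k^\circ\|_*/\sqrt n,\qquad u_k:=\|H(\bar X_k)\|.
\]
The next lemma follows the descent arguments of \cite{WL,LH}, with the scaling in $\beta$ and $\gamma$ made explicit.

\begin{lemma}[Descent after landing]\label{lem:descent}
Let $T<\infty$. There is a constant $C_1$, depending only on $R$ and $\theta$, such that $\mathcal L_k:=h(\bar X_k)+C_1\alpha\beta^2w_k^2/\gamma$ satisfies, for all $k\ge T$,
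\begin{equation}\label{eq:lyap}
\mathcal L_{k+1}\le\mathcal L_k-\frac\alpha4\bigl(u_k^2+\beta^2w_k^2\bigr).
\end{equation}
For these $k$ we also have $\mathcal E_k\le2(u_k^2+\beta^2w_k^2)$, $\|\nabla h(\bar X_k)\|\le2u_k$ and $w_k\le1/\sqrt n$.
\end{lemma}

\begin{proof}
Let $X\in\mathcal R$, $Q=Q(X)$ and $A=X^\top\nabla f(XX^\top X)$. Then
\[
\sym(X^\top G(X))=-\tfrac12\sym(AQ)-\sym(Q\sym A),
\]
so $|\langle G(X),XQ\rangle|\le C\ell\|Q\|^2$. Since $\|XQ\|^2\ge\frac56\|Q\|^2$ and $\ell\le\eps\beta$,
\[
\|H(X)\|^2\ge\|G(X)\|^2+\tfrac12\beta^2\|Q\|^2.
\]
This gives the bound on $\mathcal E_k$. With \eqref{eq:gradh} it also gives $\|\nabla h(X)-H(X)\|\le C\ell\|Q\|\le C\eps\|H(X)\|$.

For $k\ge T$, Lemma~\ref{lem:bounded}(b) yields $\|\bar H_k-H(\bar X_k)\|\le C\beta w_k$. As $\nabla h$ is $C\beta$-Lipschitz on $\B_{R+1}$, Young's inequality gives
\begin{equation}\label{eq:hdrop}
h(\bar X_{k+1})\le h(\bar X_k)-\alpha\langle\nabla h(\bar X_k),\bar H_k\rangle+C\alpha\tau\|\bar H_k\|^2
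\le h(\bar X_k)-\frac\alpha2u_k^2+C_2\alpha\beta^2w_k^2
\end{equation}
for a constant $C_2$. By \eqref{eq:alg},
\[
\bp_{k+1}^\circ=P\bp_k^\circ-\alpha\bigl((I-J)\bH_k-\bg_k,\;S^{-1}(\bg_{k+1}-\bg_k)\bigr).
\]
Use \eqref{eq:split}, the bound $\|\bg_{k+1}-\bg_k\|\le C\sqrt n\,\ell\alpha\|\bar H_k\|$, and $\alpha^2\ell/\sqrt\gamma\le\eps\gamma/\beta$. They give
\[
w_{k+1}\le(1-2\kappa\gamma+C\tau)w_k+\frac{C\eps\gamma}\beta(u_k+C\beta w_k)\le qw_k+\frac{C\eps\gamma}\beta u_k.
\]
By convexity of the square, $w_{k+1}^2\le qw_k^2+C\eps^2\gamma u_k^2/\beta^2$. Combining this with \eqref{eq:hdrop} proves \eqref{eq:lyap} for $C_1=(C_2+1)/\kappa$. Finally, $\sqrt n\,w_k\le\|\bp_k\|_*+C\alpha\sqrt n\,\ell/\sqrt\gamma\le C\eps\le1$.
\end{proof}

\begin{theorem}[Almost-global $\mathcal O(1/K)$ rate]\label{thm:main}
For every $R\ge2$ and $\theta\in(0,\frac12]$ there are $\eps,c,C>0$, depending on nothing else, with the following property. Let $d\ge r\ge1$ and $D\ge0$, and suppose that Assumptions~\ref{ass:f}--\ref{ass:W} and \eqref{eq:param} hold. Then RF-EXTRA has bounded iterates $X_{i,k}$ from every admissible initialization, and the following statements hold.
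\begin{enumerate}
\item[(i)] For every initial disagreement with $\|\tX_0\|\le D$ and every integer $k\ge0$,
\begin{equation}\label{eq:tail}
\vol\{Z\in\B_R:T>k\}\le\exp\bigl(Cdr\,(r+\log(2+D))-c\,(d-r+1)\,\alpha\beta k\bigr).
\end{equation}
In particular, $T<\infty$ for almost every $Z$, and hence for almost every admissible initialization.
\item[(ii)] If $\smin(Z)\ge\frac12$, then $\alpha\beta T\le C\log(2r+D)$.
\item[(iii)] If $T<\infty$, then
\begin{equation}\label{eq:sum}
\sum_{k\ge T}\mathcal E_k\le\frac{8\,(h(\bar X_T)-\min_{\mathcal R}h)}\alpha+\frac{C\beta^2}{n\gamma},
\end{equation}
and, for every $K\ge1$,
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\mathcal E_k\le\frac{C\beta\,(r+D^2/n)\,(1+\alpha\beta T)}{\alpha K}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Boundedness is Lemma~\ref{lem:bounded}(a).

(i) Let $M$ be the largest integer with $k_0+MN+C\log(2r)/\tau\le k$, where $C$ is the constant in the last claim of Lemma~\ref{lem:capture}. If $M\ge0$, that lemma gives $\{T>k\}\subset\mathcal S_M$. If $M<0$, the right side of \eqref{eq:SM} exceeds $(2R)^{dr}\ge\vol(\B_R)$ after enlarging its constant. In both cases it bounds the volume in \eqref{eq:tail}. By $1\le\tau N\le C$ and \eqref{eq:k0},
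\[
M\ge c\tau k-\log(2+D)-C\log(2r),
\]
which proves \eqref{eq:tail}. The last assertion follows from Fubini's theorem in the coordinates $(Z,\tX_0)$.

(ii) Combine Lemma~\ref{lem:bounded}(c), Lemma~\ref{lem:capture} with $k_1=k_0$, and \eqref{eq:k0}.

(iii) Summing \eqref{eq:lyap} from $T$ and using $w_T^2\le1/n$ gives \eqref{eq:sum}. The oscillation of $h$ on $\mathcal R$ is at most $C(\ell\sqrt r+\beta)$, and $\beta/\gamma\le1/\alpha$. So the right side of \eqref{eq:sum} is at most $C\beta r/\alpha$. For $k<T$, Lemma~\ref{lem:bounded}(a) gives $\mathcal E_k\le C\beta^2(r+D^2/n)$. Adding the two parts proves \eqref{eq:rate}.
\end{proof}

\begin{remark}
The initializations of \cite[Theorem~1]{LH} satisfy $Z\in\mathcal R$ and $\|\tX_0\|\le1$, so all of them fall under (ii) with $R=2$ and $D=1$. That theorem requires a penalty quadratic in the gradient Lipschitz constant, and its stepsize bound is at most quadratic in $\gamma$. Both dependences are linear in \eqref{eq:param}, although we have not computed the numerical value of $\eps$. The exponent of $K$ is unchanged.
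\end{remark}

\subsection{Convergence to second-order stationary points}

In this subsection each $f_i$ is also $C^2$ near $\St$. A point $X^\star\in\St$ is a \emph{strict saddle} if $\grad f(X^\star)=0$ and the Riemannian Hessian $\Hess f(X^\star)$ has a negative eigenvalue. It determines a fixed point $\xi^\star$ of \eqref{eq:alg} in the state space $\{\xi=(\bX,\by):J\by=0\}$, with blocks $X_i=X^\star$ and $y_i=\alpha H_i(X^\star)$. Let $\mathcal M$ be the Jacobian of the iteration at $\xi^\star$.

The initial states have $\by_0=0$ and form a null set in the state space. So the stable manifold argument of \cite{Lee} does not apply directly, and we need to count eigenvalues.

\begin{lemma}[Spectrum at a strict saddle]\label{lem:eig}
$\mathcal M$ has no eigenvalue of modulus $1-\tau$ or $1-3\tau$. Counting multiplicity, exactly $\dim\St$ eigenvalues have modulus above $1-\tau$, and exactly $dr$ have modulus above $1-3\tau$. At least one has modulus above $1$.
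\end{lemma}

\begin{proof}
Let $A_i:=\partial H_i(X^\star)$, with mean $\bar A$, and let $\Pi^\perp$ be the projector onto the normal space at $X^\star$. Since $\nabla^2b(X^\star)=2\Pi^\perp$, we have $\|\alpha A_i-2\tau\Pi^\perp\|\le C\eps\tau$. Since $H=\grad f$ on $\St$ and $H(X^\star)=0$, the operator $\bar A$ preserves the tangent space and equals $\Hess f(X^\star)$ there.

For $t\in[0,1]$, let $A^t$ be block diagonal with blocks $(1-t)\bar A+tA_i$, and define
\[
\mathcal M_t(x,y):=\bigl(\bW x+y-\alpha A^tx,\;y-\theta(I-\bW)x\bigr).
\]
Then $\mathcal M_1=\mathcal M$. Let $(x,y)$ be a complex eigenvector of $\mathcal M_t$ with eigenvalue $1+\omega$, where $|1+\omega|\ge1-3\tau$. Put $\tilde x=(I-J)x$ and $\bp=(\tilde x,S^{-1}y)$. As in \eqref{eq:p}, Lemma~\ref{lem:norm} gives $(2\kappa\gamma-3\tau)\|\bp\|_*\le3C_\theta\tau\|x\|$, so $\|\bp\|\le C\eps\|x\|$. Hence $\bar x\ne0$ and $\|x\|\le2\sqrt n\|\bar x\|$. Averaging the eigenvalue equation gives
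\begin{equation}\label{eq:eigavg}
\|(\omega+\alpha\bar A)\bar x\|\le3\tau\|\tilde x\|/\sqrt n\le C\eps\tau\|\bar x\|.
\end{equation}
So $\omega$ is within $C\eps\tau$ of $0$ or of $-2\tau$, and no eigenvalue meets either circle as $t$ varies. At $t=0$, the subspaces $\{\tilde x=0,\ y=0\}$ and $\{\bar x=0\}$ are invariant, and the second contains no such eigenvector. On the first, $\mathcal M_0$ acts as the block triangular operator $I-\alpha\bar A$. This proves both counts.

Let $2\omega_0$ be the least nonzero modulus of an eigenvalue of $\alpha\Hess f(X^\star)$, and put
\[
\Sigma:=\{\omega:\omega_0\le|\omega|\le\tau,\ |\arg\omega|\le\pi/4\}.
\]
The operator $\mathcal M_0-I$ has an eigenvalue inside $\Sigma$, and $|1+\omega|>1$ on $\Sigma$. It remains to show that no $\mathcal M_t-I$ has an eigenvalue $\omega$ on the boundary of $\Sigma$.

Such an $\omega$ is at distance at least $|\omega|/2$ from the spectrum of the symmetric operator $-\alpha\Hess f(X^\star)$. Split $\bar x=v+v^\perp$ into tangent and normal parts, and put $e:=\|(\omega+\alpha\bar A)\bar x\|$. The normal component gives $e\ge\tau\|v^\perp\|$. The tangent component gives $e\ge\frac12|\omega|\|v\|-C\eps\tau\|v^\perp\|$. Together they give $|\omega|\|\bar x\|\le5e$.

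On the other hand, eliminating $y$ from the eigenvalue equation gives
\[
\bigl(\omega+(1+\theta/\omega)(I-\bW)\bigr)\tilde x=-\alpha(I-J)A^tx.
\]
On $\ker J$, the operator on the left is normal, and its eigenvalues have real part at least $\theta\gamma/(\sqrt2|\omega|)$. Thus $\|\tilde x\|\le C\eps|\omega|\sqrt n\|\bar x\|$. The first inequality in \eqref{eq:eigavg} then gives $e\le C\eps\tau|\omega|\|\bar x\|$, a contradiction.
\end{proof}

\begin{theorem}[Second-order convergence]\label{thm:second}
In the setting of Theorem~\ref{thm:main}, let each $f_i$ be $C^2$ near $\St$. Consider either of two families of initializations:
\begin{enumerate}
\item[(A)] $\tX_0$ is fixed with $\|\tX_0\|\le D$, and $Z$ ranges over $\B_R$ with Lebesgue measure;
\item[(B)] $\tX_0=0$, and $Z$ ranges over $\St$ with the uniform measure.
\end{enumerate}
For almost every $Z$, the sequence $\bar X_k$ does not converge to a strict saddle. If $f$ is also real analytic near $\St$, then for almost every $Z$ all $X_{i,k}$ converge to one point $X^\infty\in\St$ with $\grad f(X^\infty)=0$ and $\Hess f(X^\infty)\succeq0$.
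\end{theorem}

\begin{proof}
Put $(\zeta,m)=(1-3\tau,dr)$ in case (A), and $(\zeta,m)=(1-\tau,\dim\St)$ in case (B). Fix a strict saddle, a small open ball $\mathcal N$ around $\xi^\star$, and $k_1\ge k_0$. Let $\mathcal Z$ be the set of $Z$ in the family whose states lie in $\mathcal N$ for all $k\ge k_1$. We show that $\mathcal Z$ is null if $\mathcal N$ is small enough, independently of $k_1$.

\emph{Step 1: two runs from $\mathcal Z$ satisfy $\|\Delta\bar X_{k+1}\|\ge\zeta\|\Delta\bar X_k\|$ for $k\ge k_1$.}
In case (A) this follows from \eqref{eq:avg}, Lemma~\ref{lem:two}, and $\|\nabla^2b\|\le\frac52$ near $X^\star$.

In case (B) the earlier lemmas apply with $D=0$, hence from time $0$. Lemma~\ref{lem:capture} and Lemma~\ref{lem:bounded}(b) show that $Q_k:=Q(\bar X_k)$ and $B_k:=E_k-\bar X_kQ_k$ have norm at most $C\eps$. We have $\bar X_{k+1}=\bar X_k+\tau B_k$ and
\[
Q_{k+1}=(1-2\tau)Q_k+\tau\bigl(2\sym(\bar X_k^\top E_k)-2Q_k^2+\tau B_k^\top B_k\bigr).
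\]
Suppose that $\|\Delta Q_k\|\le\frac14\|\Delta\bar X_k\|$, which holds at $k=0$. Lemma~\ref{lem:two} gives $\|\Delta B_k\|\le C\eps\|\Delta\bar X_k\|+2\|\Delta Q_k\|\le\|\Delta\bar X_k\|$, which is the claim at step $k$. The hypothesis propagates, because
\[
\|\Delta Q_{k+1}\|\le\bigl(\tfrac14(1-2\tau)+C\eps\tau\bigr)\|\Delta\bar X_k\|\le\tfrac14\|\Delta\bar X_{k+1}\|.
\]

\emph{Step 2: $\mathcal Z$ is null.}
Let $\pi^s,\pi^c,\pi^u$ be the spectral projectors of $\mathcal M$ for moduli in $[0,\zeta)$, $(\zeta,1]$ and $(1,\infty)$. By Lemma~\ref{lem:eig}, they sum to the identity and $\operatorname{rank}\pi^c<m$. By \eqref{eq:cone}, $\sqrt n\|\Delta\bar X_k\|\le\|\Delta\xi_k\|\le2\sqrt n\|\Delta\bar X_k\|$. Writing $v:=\Delta\xi_{k_1}$, Step~1 therefore gives $\|\Delta\xi_{k_1+j}\|\ge\frac12\zeta^j\|v\|$.

Choose $j$ with $\|\mathcal M^j\pi^s\|\le\zeta^j/8$. The iteration is $C^1$ near $\xi^\star$, so $\|\Delta\xi_{k_1+j}-\mathcal M^jv\|\le\zeta^j\|v\|/8$ when $\mathcal N$ is small. It follows that
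\[
\|v\|\le C_\star\bigl(\|\pi^cv\|+\|\pi^uv\|\bigr),
\]
where $C_\star$ depends only on $\mathcal M$ and $\zeta$.

Next choose a norm $|\cdot|$ and numbers $a>a'>1$ such that $\mathcal M$ expands $\ran\pi^u$ by at least $a$ and $\ker\pi^u$ by at most $a'$. Fix $\eta>0$. For small $\mathcal N$, the inequality $|\pi^u\Delta\xi_k|\ge\eta|(I-\pi^u)\Delta\xi_k|$ propagates from $k$ to $k+1$ and makes $|\pi^u\Delta\xi_k|$ grow by a factor of at least $(a+a')/2$. This is impossible for two distinct runs that stay in $\mathcal N$. Taking $\eta$ small, we get $\|\pi^uv\|\le\|v\|/(2C_\star)$, and so $\|v\|\le2C_\star\|\pi^cv\|$.

With \eqref{eq:cone}, this shows that on $\mathcal Z$ the point $Z$ is a Lipschitz function of $\pi^c\xi_{k_1}$. Hence $\mathcal Z$ has zero $m$-dimensional Hausdorff measure.

Countably many of the balls $\mathcal N$ cover the fixed points of all strict saddles. If $\bar X_k$ converges to a strict saddle, then $T<\infty$, and $\tX_k\to0$ by \eqref{eq:sum}. The first equation in \eqref{eq:alg} then shows that $\xi_k$ converges to the associated fixed point. So $Z$ lies in one of countably many null sets.

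\emph{Step 3: convergence for analytic $f$.}
We use the standard \L ojasiewicz argument \cite{AMA,BST}. By Theorem~\ref{thm:main}, $T<\infty$ for almost every $Z$ in either family. By Lemma~\ref{lem:descent}, $t_k:=(u_k^2+\beta^2w_k^2)^{1/2}\to0$, and $\mathcal L_k$ decreases to a limit $\mathcal L_\infty$. The limit points of $\bar X_k$ form a compact set of critical points in $\St$, on which $h=\mathcal L_\infty$.

Since $h$ is analytic near this set, the \L ojasiewicz inequality provides $\vartheta\in[\frac12,1)$ and $C'$ with $|h-\mathcal L_\infty|^\vartheta\le C'\|\nabla h\|$ on a neighborhood of it. Hence $(\mathcal L_k-\mathcal L_\infty)^\vartheta\le C''t_k$ for large $k$. By \eqref{eq:lyap} and concavity,
\[
(\mathcal L_k-\mathcal L_\infty)^{1-\vartheta}-(\mathcal L_{k+1}-\mathcal L_\infty)^{1-\vartheta}\ge\frac{(1-\vartheta)\alpha}{4C''}\,t_k.
\]
Thus $\sum_kt_k<\infty$. Since $\|\bar X_{k+1}-\bar X_k\|\le C\alpha t_k$ and $\tX_k\to0$, all agents converge to one critical point. For almost every $Z$, this point is not a strict saddle.
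\end{proof}

\section{Examples and Sharpness}
\label{sec:examples}

\subsection{Independent initialization}

The agents need neither a common starting point nor shared randomness.

\begin{corollary}\label{cor:random}
In the setting of Theorem~\ref{thm:main}, let $X_{i,0}=X_i^\circ+\nu\,\Xi_i$. Here the $X_i^\circ$ are arbitrary fixed matrices, $0<\nu\le1$, and the $\Xi_i$ are independent standard Gaussian matrices. Let $\mathcal A$ be the event that the initialization is admissible, and put
\[
\Theta:=\frac{dr}{d-r+1}\Bigl(r+\log\frac{(2+D)n}\nu\Bigr).
\]
Then
\[
\mathbb E[\mathbf 1_{\mathcal A}T]\le\frac{C\Theta}{\alpha\beta},\qquad
\mathbb E\Bigl[\mathbf 1_{\mathcal A}\,\frac1K\sum_{k<K}\mathcal E_k\Bigr]\le\frac{C\beta\,(r+D^2/n)\,\Theta}{\alpha K}.
\]
If all $X_i^\circ\in\St$, $R=2$ and $D=\sqrt{nr}+1$, then $\mathbb P(\mathcal A)\ge1-\nu^2ndr$.
\end{corollary}

\begin{proof}
The Gaussian mean $Z$ is independent of $\tX_0$ and has density at most $(n/\nu)^{dr}$. Conditioning on $\tX_0$ and applying \eqref{eq:tail} gives
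\[
\mathbb P\bigl(\mathcal A\cap\{\alpha\beta T>t\}\bigr)\le\exp\bigl((d-r+1)(C\Theta-ct)\bigr),\qquad t\ge0.
\]
Integrating the minimum of this bound and $1$ proves the first estimate, and \eqref{eq:rate} gives the second. In the last case, $\mathcal A$ holds whenever $\nu^2\sum_i\|\Xi_i\|^2\le1$, so Markov's inequality applies.
\end{proof}

The factor $dr/(d-r+1)$ is always at most $r^2$, and it is at most $2r$ when $d\ge2r$. The size $\nu$ of the perturbation enters only through a logarithm.

\subsection{Sharpness of the landing estimate}

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] For all objectives and every $\tX_0$ with $\|\tX_0\|\le D$, some $Z\in\B_R$ satisfies $\smin(\bar X_k)\le\sigma_*$ for all $k\ge k_0$.
\item[(b)] If all $f_i=0$ and $\tX_0=0$, then $\vol\{Z\in\B_R:T>k\}\ge c_{d,r}\,e^{-(d-r+1)\alpha\beta k}$ for all $k$, where $c_{d,r}>0$ depends only on $d$ and $r$.
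\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is a topological obstruction of the kind described in \cite{BB}. Suppose the claim fails. Then the relatively open sets $\{Z:\smin(\bar X_k)>\sigma_*\}$, $k\ge k_0$, cover $\B_R$. By compactness and Lemma~\ref{lem:capture}, there is one $k$ at which $\bar X_k(Z)$ has full rank for every $Z\in\B_R$. Since $\B_R$ is convex, the restriction of $Z\mapsto\bar X_k(Z)$ to $\St$ is null-homotopic within the full-rank matrices.

For $Z\in\St$, Lemma~\ref{lem:bounded}(a) and (c) show that the polygonal path through $\bar X_0,\dots,\bar X_k$ consists of full-rank matrices. So this restriction is also homotopic to the inclusion. Composing with $X\mapsto X(X^\top X)^{-1/2}$ shows that $\St$ is contractible. This is false for a compact manifold without boundary that has more than one point.

(b) Here $\bar X_k$ is the $k$th iterate of $Z$ under $\Psi$, so $\smin(\bar X_k)\le e^{\tau k}\smin(Z)$. Hence $T>k$ whenever $\smin(Z)\le t:=e^{-\tau k}/2$. Let the last $r-1$ columns of $Z$ range over a small fixed neighborhood of an orthonormal system. Let the first column have a component of norm at most $\frac14$ in their span, and a component of norm at most $t$ orthogonal to it. These matrices lie in $\B_2$, satisfy $\smin(Z)\le t$, and have volume proportional to $t^{d-r+1}$.
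\end{proof}

\subsection{Decentralized principal component analysis}

\begin{corollary}
Let $f_i(X)=-\frac12\operatorname{tr}(X^\top A_i^\top A_iX)$ for data matrices $A_i$, and suppose that Assumption~\ref{ass:W} and \eqref{eq:param} hold. For almost every initialization in either family of Theorem~\ref{thm:second}, all agents converge to the same global minimizer. No eigengap is needed.
\end{corollary}

\begin{proof}
A critical point $X$ spans an invariant subspace of $\frac1n\sum_iA_i^\top A_i$. If $X$ is not optimal, this matrix has unit eigenvectors $Xv$ and $u\perp\ran X$ with respective eigenvalues $\mu<\mu'$. Along the feasible curve $X+((\cos t-1)Xv+(\sin t)u)v^\top$, the objective equals $f(X)-\frac12(\mu'-\mu)\sin^2t$. So $X$ is a strict saddle, and Theorem~\ref{thm:second} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

RF-EXTRA needs neither approximate feasibility nor approximate consensus at the start. With parameters determined by the problem data and the size of the initial matrices, it converges at the rate $\mathcal O(1/K)$ outside a null set of initializations, and that set cannot be removed. The landing time has an exponential tail whose rate is optimal up to a constant. We do not know whether the polynomial factor in $r$ in Corollary~\ref{cor:random} can be replaced by a logarithm, or whether the dependence of the stepsize on $n$ and $D$ is necessary.

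\end{document}
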